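# Quantum Markov Decision Processes under Full Coherent Feedback: Near-Optimal Stationary Policies with Memory Bounded by Dimension and Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saldi, Sanjari and Yüksel obtained stationary optimal policies for quantum Markov decision processes (q-MDPs) under assumptions that force the value function to be linear. We study finite-dimensional q-MDPs without these assumptions, under full coherent feedback: the controller holds a purification of the initial state and receives the entire environment output of the transition channel. For costs normalized to $[0,1]$, we prove that there is an $\varepsilon$-optimal stationary policy whose memory dimension is bounded in terms of $\varepsilon$ and the dimension $n$ of the state-action space alone. The bound is independent of the channel, the initial state and the discount factor, and it also holds for the average cost. Consequently, both optimal values can be approximated with a number of arithmetic operations that depends only on $n$ and $\varepsilon$. The bound is very large, and we show that it must be at least exponential in $n$. If the environment output is measured before it reaches the controller, no such bound exists, already for $n=8$.

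## 1 Introduction

A finite Markov decision process has a stationary optimal policy. Its controller therefore need not grow as the discount factor approaches one or as transition probabilities approach zero. This paper proves a quantum counterpart of this fact.

Saldi, Sanjari and Yüksel [1, 2] introduced q-MDPs by replacing distributions with density operators in the deterministic reduction of an MDP. In [1] they derive semi-definite programs for occupation operators, prove the existence of stationary optimal policies, and express these policies through bi-linear programs. The last two results rest on assumptions under which the optimal value is linear in the state. They leave open what remains of stationarity for a general transition channel.

In the classical deterministic reduction, the controller may choose any state-action distribution with the prescribed state marginal. We keep this rule in the quantum model: at the state $\rho$, every extension $\sigma$ of $\rho$ is allowed. Physically, this is coherent feedback [9] with access to all outputs. We show that stationary policies are then nearly optimal, with a memory bound that is uniform over all models of a given dimension.

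For other quantum decision models, the infinite-horizon theory contains strong negative results. Barry, Barry and Aaronson [3] and Ying and Ying [4] prove undecidability of reachability problems in which the controller sees measurement outcomes. For classical partially observed MDPs, the average-cost value cannot be approximated by an algorithm [5]. Finite-memory policies are nearly optimal there [6], but their memory has no computable bound. Recent approximation algorithms concern special classes [7, 8].

For coherent interaction, the finite-horizon problem is a semi-definite program whose size grows with the horizon [10, 11, 12]. Renault's theorem on non-expansive dynamic programs [15] gives the existence of long-run values, but no bound on memory. The closest work is that of Belovs and Yolcu [13] and Yolcu [14]. They convert a solution of a time-independent semi-definite program into a controller, provided that an idle action freezes the plant. Our Proposition 1 develops their idea of running a controller designed for a slightly different vector. We assume no idle action, irreducibility or aperiodicity. The plant may thus rotate and drift on many time scales, and a bounded memory cannot count up to these scales.

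Two further ideas are borrowed in spirit: the splitting of a linear system into controllable and autonomous parts [16], and the use of a finite quantum system as a phase reference [17].

### 1.1 Contributions

- In Section 2 we state the memory bound for full coherent feedback (Theorem 1).
- In Section 3 we show how to turn approximate trajectories into stationary policies. The loss depends on their total error and not on their length.
- In Section 4 we show that boundedly many frequencies obstruct the averaging of a trajectory over time shifts, and that boundedly many time scales matter. Both bounds are uniform in the channel.
- In Section 5 we prove Theorem 1. We deduce that a bi-linear program of bounded size approximates the discounted value, and that both values can be approximated with boundedly many arithmetic operations (Theorem 2).
- In Section 6 we show that exponential memory can be necessary and that Theorem 1 fails for measured outputs (Theorem 3).

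## 2 Quantum Markov Decision Processes

### 2.1 Coherent Feedback Policies

A q-MDP consists of finite-dimensional spaces $\mathcal H_{\mathsf X}$ and $\mathcal H_{\mathsf A}$, a channel $\mathcal N$ from $\mathcal H=\mathcal H_{\mathsf X}\otimes\mathcal H_{\mathsf A}$ to $\mathcal H_{\mathsf X}$, a Hermitian cost $c$ on $\mathcal H$, and an initial state $\rho_0$. We normalize $0\preccurlyeq c\preccurlyeq \mathrm{Id}$ and write
$$n=\dim\mathcal H,\qquad r=(\dim\mathcal H_{\mathsf X})^2,\qquad P=\mathrm{Tr}_{\mathsf A}.$$
The trace and Hilbert–Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$, and $\langle a,b\rangle=\mathrm{Tr}(a^\dagger b)$. The unit circle is $\mathbb T$. Identity tensor factors are often omitted.

Fix a Stinespring isometry $V:\mathcal H\to\mathcal H_{\mathsf X}\otimes\mathcal H_{\mathsf Y}$ of $\mathcal N$ and a purification $\psi_{\rm in}\in\mathcal H_{\mathsf X}\otimes\mathcal H_{\mathsf R}$ of $\rho_0$. The register $\mathsf R$ is trivial when $\rho_0$ is pure.

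**Definition 1.** A *coherent feedback policy* consists of a memory register $\mathsf M$, a channel $\Gamma_0$ from $\mathsf R$ to $\mathsf{AM}$, and channels $\Gamma_t$ from $\mathsf{YM}$ to $\mathsf{AM}$ for $t\ge1$. At time $t$ one applies $\Gamma_t$ and then $V$. The state of $\mathsf{XA}$ between these two operations is denoted by $\sigma_t$. The policy is *stationary with memory $m$* if $\dim\mathcal H_{\mathsf M}=m$ and $\Gamma_t=\Gamma$ for all $t\ge1$.

Since the controller does not act on $\mathsf X$,
$$P\sigma_0=\rho_0,\qquad P\sigma_{t+1}=\mathcal N\sigma_t\quad(t\ge0).\tag{1}$$
A sequence of density operators satisfying (1) is a *trajectory*. Conversely, the equivalence of purifications shows that every trajectory comes from a policy [10, 14].

The discounted value, for $0<\beta<1$, and the average value are
$$v_\beta=\inf\,(1-\beta)\sum_{t\ge0}\beta^t\langle c,\sigma_t\rangle,\qquad v=\inf\,\liminf_{T\to\infty}\frac1T\sum_{t<T}\langle c,\sigma_t\rangle .$$
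The infima run over all coherent feedback policies, with unrestricted memory and time dependence. They do not depend on the choice of $V$ or $\psi_{\rm in}$.

The number $v_\beta$ lies between the value of the program (SDP) of [1] and the normalized open-loop value. Under Assumption 1 of [1] the three coincide, and no memory is needed.

### 2.2 Near Optimality of Stationary Policies

**Theorem 1.** *There is a computable function $M(n,\varepsilon)\le\exp\exp\big((2n/\varepsilon)^{O(n^2)}\big)$ with the following property. Let $0<\varepsilon<1$, and consider any q-MDP with $\dim\mathcal H=n$ and $0\preccurlyeq c\preccurlyeq\mathrm{Id}$.*

*(a) Some stationary coherent feedback policy with memory at most $M(n,\varepsilon)$ satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\langle c,\sigma_t\rangle\le v+\varepsilon .$$

*(b) For every $\beta\in(0,1)$, some stationary coherent feedback policy with memory at most $M(n,\varepsilon)$ has normalized discounted cost at most $v_\beta+\varepsilon$.*

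The policy depends on the model and on $\beta$, but the bound on its memory does not.

The proof starts from an arbitrary trajectory and averages it over wider and wider windows of time. This produces a bounded number of checkpoints. Each checkpoint after the initial one lies on a nearly quasi-periodic motion that persists for a fixed fraction of the time needed to reach the next. A controller of bounded size can exploit this persistence in place of a counter.

## 3 From Approximate Trajectories to Stationary Policies

### 3.1 Generators

**Definition 2.** A *generator of order $m$* consists of an $m\times m$ matrix $\kappa\succcurlyeq0$ and completely positive maps
$$\Theta:\mathcal L(\mathbb C^m)\to\mathcal L(\mathbb C^m),\qquad \mathcal A:\mathcal L(\mathbb C^m)\to\mathcal L(\mathcal H),\qquad\mathcal E_\pm:\mathcal L(\mathbb C^m)\to\mathcal L(\mathcal H_{\mathsf X}),$$
not necessarily trace preserving, such that
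$$\mathcal N\mathcal A+\mathcal E_+=P\mathcal A\Theta+\mathcal E_- .\tag{2}$$
Its *cost* is $\limsup_T\frac1T\sum_{t<T}\langle c,\mathcal A\Theta^t\kappa\rangle$. Its *defect* at a Hermitian operator $\rho$ is
$$\|\rho-P\mathcal A\kappa\|_1+\sum_{t\ge0}\mathrm{Tr}\,(\mathcal E_++\mathcal E_-)\Theta^t\kappa .$$

Changing $\rho$ changes the defect by at most the trace norm of the change.

**Proposition 1.** *Suppose that a generator of order $m$ has cost $\alpha$ and defect $e$ at $\rho_0$. Then some stationary policy with memory $mn$ has upper average cost at most $\alpha+2\sqrt e+2e$.*

*Proof.* Choose Stinespring operators
$$A:\mathbb C^m\to\mathcal H\otimes\mathcal H_{\mathsf M},\qquad D:\mathbb C^m\to\mathbb C^m\otimes\mathcal H_{\mathsf E},\qquad E_\pm:\mathbb C^m\to\mathcal H_{\mathsf X}\otimes\mathcal G_\pm$$
for $\mathcal A$, $\Theta$ and $\mathcal E_\pm$, with $\dim\mathcal H_{\mathsf M}=mn$. By (2), $VA\oplus E_+$ and $AD\oplus E_-$ dilate the same map. By the uniqueness of dilations [22, Chapter 2], a contraction
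$$U:\mathcal H_{\mathsf{YM}}\oplus\mathcal G_+\to\mathcal H_{\mathsf{AME}}\oplus\mathcal G_-$$
takes the first to the second. Its first block row gives
$$AD=U_{11}VA+U_{12}E_+ .$$
Let $\Gamma$ be the map $\mathrm{Tr}_{\mathsf E}(U_{11}\cdot U_{11}^\dagger)$, plus any completely positive map that makes the sum a channel.

Let $k_0$ purify $\kappa$, and put $k_{t+1}=Dk_t$ and $\psi_t=Ak_t$. Then $\psi_t$ purifies $\mathcal A\Theta^t\kappa$.

Write $\rho_0+e_+=P\mathcal A\kappa+e_-$, where $e_\pm\succcurlyeq0$ have orthogonal supports. The same uniqueness statement gives a contraction $U_0$, acting on $\mathsf R$, such that $\phi_0=U_0\psi_{\rm in}$ satisfies $\|\psi_0-\phi_0\|^2\le\mathrm{Tr}\,e_+$. Define $\Gamma_0$ by applying $U_0$, discarding the purifying register of $\kappa$, and completing to a channel.

Put $\phi_{t+1}=U_{11}V\phi_t$. Since $(U_{11}\ U_{12})$ is a contraction,
$$\|\psi_{t+1}-\phi_{t+1}\|^2\le\|\psi_t-\phi_t\|^2+\mathrm{Tr}\,\mathcal E_+\Theta^t\kappa .$$
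Hence $\|\psi_t-\phi_t\|^2\le e$ for all $t$. Also $\|\phi_t\|\le1$, and taking traces in (2) gives $\|\psi_t\|^2\ge1-e$.

The actual state $\sigma_t$ dominates the marginal of $|\phi_t\rangle\langle\phi_t|$. Therefore
$$1-\langle c,\sigma_t\rangle\ge\|\sqrt{\mathrm{Id}-c}\,\phi_t\|^2\ge\|\sqrt{\mathrm{Id}-c}\,\psi_t\|^2-2\sqrt e-e\ge1-\langle c,\mathcal A\Theta^t\kappa\rangle-2\sqrt e-2e .$$
Averaging over $t$ completes the proof. ∎

### 3.2 Extending a Generator Backwards

The *residual* of a sequence $\omega$ of operators on $\mathcal H$ is
$$\partial\omega_t=P\omega_{t+1}-\mathcal N\omega_t .$$
A probability distribution $f$ on $\{0,1,\dots\}$ has *order $p$* if $f(j)=|\langle x,F^jy\rangle|^2$ for some $x,y\in\mathbb C^p$ and some $p\times p$ matrix $F$. For example, the point mass at $j$ has order $j+1$.

**Proposition 2.** *Let $(\omega_t)_{t\le s}$ be positive semi-definite operators, finitely many of them nonzero, and let $f$ have order $p$. Suppose that a generator of order $m$ has defect $e$ at $P\omega_s$. Then there is a generator of order $m+p$, with no larger cost, whose defect at $\sum_jf(j)P\omega_{s-1-j}$ is at most*
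$$e+\sum_{j\ge0}f([j,\infty))\,\|\partial\omega_{s-1-j}\|_1 .$$

*Proof.* For a matrix on $\mathbb C^p\oplus\mathbb C^m$ with diagonal blocks $\kappa_1,\kappa_2$, put $l_j(\kappa_1)=\langle x|F^j\kappa_1F^{\dagger j}|x\rangle$. Let $\Theta'$ and $\mathcal A'$ send this matrix to
$$F\kappa_1F^\dagger\oplus\big(\Theta\kappa_2+l_0(\kappa_1)\kappa\big)\qquad\text{and}\qquad\sum_jl_j(\kappa_1)\,\omega_{s-1-j}+\mathcal A\kappa_2,$$
respectively. Start from $\kappa'=|y\rangle\langle y|\oplus0$.

On the first block, $P\mathcal A'\Theta'-\mathcal N\mathcal A'$ equals
$$\sum_jl_j(\cdot)\,\partial\omega_{s-1-j}+l_0(\cdot)\,(P\mathcal A\kappa-P\omega_s).$$
Split each Hermitian coefficient into its positive and negative parts. This defines $\mathcal E'_\pm$ on the first block. On the second block use $\mathcal E_\pm$. Then (2) holds.

At time $t$, the functional $l_j$ takes the value $f(j+t)$ on the first block, and the second block is $\sum_{j<t}f(j)\Theta^{t-1-j}\kappa$. Summing over $t$ gives the bound on the defect. The cost of the first block tends to zero. The second block is a mixture of delayed copies of the old generator, so the cost does not increase. ∎

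The order added in Proposition 2 does not depend on the length of $\omega$. We shall use it with the following distributions. Given $\lambda_1,\dots,\lambda_r\in\mathbb T$, write
$$[\![t]\!]=\max_i|\lambda_i^t-1| .$$
This function of $t\in\mathbb Z$ is symmetric and subadditive.

**Lemma 1.** *For every $\zeta\in(0,1)$, every integer $j_0\ge1$ and all $\lambda_1,\dots,\lambda_r\in\mathbb T$, some distribution of order $(2r/\zeta)^{O(r)}$ gives mass at least $1-\zeta$ to*
$$G_\zeta=\{j:\ |j-j_0|\le\zeta j_0,\ [\![j-j_0]\!]\le\zeta\}.$$

The proof is in the Appendix.

## 4 Averaging Trajectories over Time

Below, $C_n$ denotes a constant bounded by a fixed polynomial in $n$. Let $(S\omega)_t=\omega_{t+1}$ and
$$B(z)=zP-\mathcal N,$$
so that $\partial\omega=B(S)\omega$.

Extend each trajectory by $\sigma_t=0$ for $t<0$. For a summable function $\varphi$ on $\mathbb Z$, write $\hat\varphi(z)=\sum_u\varphi(u)z^u$. Then $\partial(\hat\varphi(S)\sigma)_t=\varphi(-t-1)\rho_0$. In particular, if $\varphi$ is a probability distribution with $\sum_u|u|\varphi(u)\le\mu$, then
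$$\sum_{t\ge s}\|\partial(\hat\varphi(S)\sigma)_t\|_1\le\frac{\mu}{s+1}\qquad(s\ge0).\tag{3}$$

### 4.1 Resonant Frequencies

For $h\ge1$, let $\Sigma_h\succ0$ maximize the determinant on the compact convex set
$$\mathcal K_h=\{\Sigma\succcurlyeq0:\ \mathrm{Tr}\,\Sigma\le h,\ \|B(1)\Sigma\|_1\le1\}.$$
First-order optimality gives
$$\mathrm{Tr}(\Sigma_h^{-1}\Sigma)\le n\qquad(\Sigma\in\mathcal K_h).\tag{4}$$
Define a Hilbert norm on $\mathcal L(\mathcal H)$ by $|\delta|_h=\|\Sigma_h^{-1/2}\delta\,\Sigma_h^{-1/2}\|_2$. For Hermitian $\delta$ we have $\pm\delta\preccurlyeq|\delta|_h\Sigma_h$.

Since $\min(1,h/h')\Sigma_{h'}\in\mathcal K_h$, (4) gives $\Sigma_{h'}\preccurlyeq n\max(1,h'/h)\Sigma_h$. Hence
$$|\delta|_h\le n\max(1,h'/h)\,|\delta|_{h'} .\tag{5}$$

Call $(\lambda,h)\in\mathbb T\times[1,\infty)$ a *$\theta$-resonance* if there are $\delta\in\mathcal L(\mathcal H)$ and $\xi\in\mathcal L(\mathcal H_{\mathsf X})$ with
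$$|\delta|_h\le\frac1h,\qquad\|B(\lambda)\delta\|_2\le\frac1h,\qquad\|\xi\|_2\le1,\qquad|\langle\xi,P\delta\rangle|\ge\theta,$$
and $|\langle\xi,B(\lambda)\delta'\rangle|\le|\delta'|_h$ for all $\delta'$. Informally, $\delta$ is an oscillation that lasts for time $h$, and $\xi$ witnesses that it cannot be removed cheaply.

**Proposition 3.** *For each $\theta>0$ there are $\lambda_1,\dots,\lambda_r\in\mathbb T$ such that, for every $\theta$-resonance $(\lambda,h)$, the point $\lambda$ is within distance $2nr/(\theta h)$ of $\{1,\lambda_1,\dots,\lambda_r\}$.*

*Proof.* Consider resonances $(\lambda,h)$ and $(\lambda',h')$, with witnesses $(\delta,\xi)$ and $(\delta',\xi')$. Since $(\lambda-\lambda')P=B(\lambda)-B(\lambda')$, (5) gives
$$|\lambda-\lambda'|\,|\langle\xi,P\delta'\rangle|\le|\delta'|_h+\frac1{h'}\le\frac{2n}{\min(h,h')} .$$
Attach to each resonance the closed arc of points within distance $2nr/(\theta h)$ of $\lambda$. If two arcs are disjoint, the last inequality gives $|\langle\xi,P\delta'\rangle|<\theta/r$.

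Thus $r+1$ pairwise disjoint arcs would give a strictly diagonally dominant matrix $(\langle\xi_i,P\delta_j\rangle)$ of size $r+1$. This is impossible, because its rank is at most $\dim\mathcal L(\mathcal H_{\mathsf X})=r$.

The arcs that miss $1$ are compact intervals of angles. By Gallai's theorem, a finite family of compact intervals with no $r+1$ pairwise disjoint members is met by a set of $r$ points. Compactness of $[0,2\pi]^r$ extends this to infinite families. ∎

### 4.2 Switching between Two Averages

We need the following known estimate (compare [20]). A proof is in the Appendix.

**Lemma 2.** *If $g$ is a rational function of degree at most $q$ with no pole on $\mathbb T$, its Laurent coefficients on $\mathbb T$ satisfy $\sum_u|g_u|\le(4q+1)\max_{\mathbb T}|g|$.*

**Proposition 4.** *For each $\eta\in(0,1)$ there are $\lambda_1,\dots,\lambda_r\in\mathbb T$, depending only on $\mathcal N$ and $\eta$, with the following property. Let $\sigma$ be a trajectory. Let $\varphi,\varphi'$ be probability distributions on $\mathbb Z$ with first absolute moments at most $\mu$, where $\mu\ge1$. Let $s,T\ge\mu/\eta^5$ be integers.*

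*Then there are operators $\omega_t\succcurlyeq0$, of trace at most $C_n$, that agree with $\hat\varphi(S)\sigma$ for $t\le s$ and with $\hat\varphi'(S)\sigma$ for $t>s+T$, and satisfy*
$$\sum_{t\ge s}\|\partial\omega_t\|_1\le\sqrt n\,\max_i|\hat\varphi(\lambda_i)-\hat\varphi'(\lambda_i)|+C_n\eta .$$

*Proof.* Take the $\lambda_i$ from Proposition 3 with $\theta=\eta^4$, and put $\psi=\varphi'-\varphi$.

*Step 1: interpolation.* Let $\chi_t$ be $0$ for $t\le s$, $1$ for $t\ge s+T$, and linear in between. Put $g_t=\chi_{t+1}-\chi_t$ and
$$\omega^0_t=(1-\chi_t)(\hat\varphi(S)\sigma)_t+\chi_t(\hat\varphi'(S)\sigma)_t,\qquad x_t=g_t\sigma_{t+1},\qquad y=\hat\psi(S)Px .$$
Note that $\|y_t\|_1\le2/T$.

By (3), on $t\ge s$ the residual $\partial\omega^0_t$ equals $g_t(\hat\psi(S)P\sigma)_{t+1}$, up to terms of total norm at most $2\mu/s$. This expression vanishes for $t\ge s+T$ and has norm at most $2/T$ at $t=s$. Its $\ell^1$ distance from $y$ is at most
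$$\sum_u|\psi(u)|\sum_t|g_t-g_{t+u}|\le4\mu/T .$$
Hence
$$\|\partial\omega^0_s\|_1+\sum_{s<t<s+T}\|\partial\omega_t^0-y_t\|_1+\sum_{t\ge s+T}\|\partial\omega^0_t\|_1\le8\eta .\tag{6}$$

*Step 2: correction.* Give $\mathcal L(\mathcal H)$ the norm $|\cdot|_T$ and $\mathcal L(\mathcal H_{\mathsf X})$ the norm $\|\cdot\|_2$. In orthonormal bases of Hermitian operators, $P$ and $\mathcal N$ are real matrices. On $\mathbb T$, the adjoint of $B(z)$ is $B^*(z)=B(1/z)^{\mathsf T}$. Define
$$L=(\mathrm{Id}+\eta^2BB^*)^{-1},\qquad G=\eta^2B^*L .$$
Then $\mathrm{Id}-BG=L$. On $\mathbb T$ we have $\|L\|\le1$ and $\|G\|\le\eta$.

The entries of $G$ are real rational functions of degree $O(r)$. By Lemma 2, the sequence $\delta=-G(S)y$ is Hermitian and satisfies $|\delta_t|_T\le a/T$ with $a=C_n\eta$. Moreover, $y+\partial\delta=L(S)y$.

Put $\omega_t=\omega^0_t+\delta_t+a\Sigma_T/T$ for $s<t\le s+T$, and $\omega_t=\omega_t^0$ otherwise. The added term is positive semi-definite and has trace at most $2a$. Switching it on and off contributes at most $4a$ to the total residual. In between, $a\Sigma_T/T$ contributes at most $a$. By (6) and the Cauchy–Schwarz inequality,
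$$\sum_{t\ge s}\|\partial\omega_t\|_1\le8\eta+5a+\sqrt{nT}\,\Big(\sum_t\|(L(S)y)_t\|_2^2\Big)^{1/2}.\tag{7}$$

*Step 3: the remaining residual.* Put $X(\lambda)=\sum_t\lambda^{-t}x_t$. Since $\partial x_t=(g_{t+1}-g_t)P\sigma_{t+2}$, we have $\|B(\lambda)X(\lambda)\|_1\le2/T$ on $\mathbb T$. In particular, $(T/2)X(1)\in\mathcal K_T$. The $x_t$ are positive semi-definite, so (4) gives
$$|X(\lambda)|_T\le\mathrm{Tr}(\Sigma_T^{-1}X(1))\le2n/T .$$

Let $u(\lambda)=L(\lambda)PX(\lambda)$, and define $\gamma(\lambda)\ge0$ by
$$\gamma^2=\langle u,PX\rangle=\|u\|_2^2+\eta^2|B^*u|_T^2 .$$
If $\gamma(\lambda)>0$, the witnesses $X/(2n)$ and $\eta u/\gamma$ show that $(\lambda,T)$ is an $\eta\gamma/(2n)$-resonance. This has two consequences.

First, apply Proposition 3 with $\theta=\eta b/(2n)$. It shows that for every $b>0$ the set $\{\gamma\ge b\}$ has normalized arc measure at most $C_n/(\eta bT)$.

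Second, let $E$ be the set of points within distance $2nr/(\eta^4T)$ of $\{1,\lambda_1,\dots,\lambda_r\}$. Then $\gamma<2n\eta^3$ outside $E$. Together these give
$$\int_{\mathbb T\setminus E}\|u\|_2^2\le\int_0^{2n\eta^3}2b\,\frac{C_n}{\eta bT}\,db\le\frac{C_n\eta^2}{T}.$$

The function $\hat\psi$ is bounded by $2$, is $2\mu$-Lipschitz on $\mathbb T$, and vanishes at $1$. Hence $|\hat\psi|\le\max_i|\hat\psi(\lambda_i)|+C_n\eta$ on $E$. Also
$$\int_{\mathbb T}\|u\|_2^2\le\sum_t\|Px_t\|_2^2\le1/T .$$
By Parseval's identity,
$$\Big(\sum_t\|(L(S)y)_t\|_2^2\Big)^{1/2}=\Big(\int_{\mathbb T}|\hat\psi|^2\|u\|_2^2\Big)^{1/2}\le\frac{\max_i|\hat\psi(\lambda_i)|+C_n\eta}{\sqrt T}.$$
Substituting this into (7) completes the proof. ∎

### 4.3 A Family of Averages

Proposition 4 will be applied many times. We therefore need distributions of increasing width whose transforms at the $\lambda_i$ have small *total variation* as the width grows.

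Let $k\ge2$ be an integer and $\mathcal I=\{-k^2,\dots,k^2\}^r$. Assume that
$$2k\,|\mathcal I|\,e^{-k}\le1 .\tag{8}$$
Let $p_\nu$ be the probability distribution proportional to $e^{-\|\nu\|_1/k}$ on $\mathcal I$, extended by zero to $\mathbb Z^r$. Given $\lambda_1,\dots,\lambda_r\in\mathbb T$, write $\lambda^\nu=\prod_i\lambda_i^{\nu_i}$. Define unit vectors $e_t\in\mathbb C^{\mathcal I}$ and a function $K$ by
$$e_t=\big(\sqrt{p_\nu}\,(\lambda^\nu)^t\big)_{\nu\in\mathcal I},\qquad K(t)=|\langle e_0,e_t\rangle|^2=\sum_\nu a_\nu(\lambda^\nu)^t,$$
where $a_\nu=\sum_{\nu'}p_{\nu'}p_{\nu'+\nu}$.

For $w=\sqrt q/(1-q)$ with $0\le q<1$, let $W_w(u)=\frac{1-q}{1+q}\,q^{|u|}$. This distribution on $\mathbb Z$ has variance $2w^2$, satisfies $W_w(0)\le1/(2w)$, and has transform
$$\hat W_w(z)=\frac1{1+w^2|1-z|^2}\qquad(z\in\mathbb T).$$
Define
$$\varphi_w(u)=\frac{W_w(u)K(u)}{Z(w)},\qquad Z(w)=\sum_\nu a_\nu\hat W_w(\lambda^\nu).$$
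The function $Z$ is nonincreasing, $Z(0)=1$, and its limit $Z(\infty)$ is the Cesàro mean of $K$. Moreover, $Z(\infty)\ge a_0\ge1/|\mathcal I|$. Thus $\varphi_0$ is the point mass at $0$, and $\varphi_w$ has first absolute moment at most $2|\mathcal I|w$.

**Proposition 5.** *For each $i$, the total variation of $w\mapsto\hat\varphi_w(\lambda_i)$ on $[0,\infty)$ is at most $(1+5\log|\mathcal I|)/k$.*

*Proof.* Let $1_i$ be the $i$-th unit vector. If $\nu$ and $\nu-1_i$ both lie in $\mathcal I$, then $|p_{\nu-1_i}-p_\nu|\le2p_\nu/k$. Each of the faces $\nu_i=\pm k^2$ has mass at most $e^{-k}$. Consequently
$$|a_{\nu-1_i}-a_\nu|\le\frac2k\,a_\nu+b_\nu,\qquad\text{where } b_\nu\ge0\text{ and }\sum_\nu b_\nu\le2e^{-k}\le\frac1{k|\mathcal I|}.$$
We have $\hat\varphi_w(\lambda_i)-1=Y(w)/Z(w)$, where
$$Y(w)=\sum_\nu(a_{\nu-1_i}-a_\nu)\hat W_w(\lambda^\nu).$$
Hence $|Y|\le3Z/k$. Each $\hat W_w(\lambda^\nu)$ is nonincreasing in $w$ and lies in $[0,1]$. Therefore
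$$\Big|\frac{d}{dw}\frac YZ\Big|\le\frac5k\,\frac{|Z'|}{Z}+|\mathcal I|\sum_\nu b_\nu\Big|\frac d{dw}\hat W_w(\lambda^\nu)\Big| .$$
Integrating over $[0,\infty)$ gives the claim. ∎

### 4.4 Boundedly Many Time Scales

Let $U=\mathrm{diag}(\lambda^\nu)$, so that $e_{t+1}=Ue_t$. On Hermitian operators on $\mathbb C^{\mathcal I}\otimes\mathcal H$ define
$$\mathcal B=\mathrm{id}\otimes P-(U\cdot U^\dagger)\otimes\mathcal N,\qquad\mathcal S_h=\{\tau\succcurlyeq0:\ \mathrm{Tr}\,\tau\le1,\ \|\mathcal B\tau\|_2\le1/h\}$$
for $0<h\le\infty$. Each $\tau\succcurlyeq0$ defines a quasi-periodic sequence $\omega_t=\langle e_t|\tau|e_t\rangle\succcurlyeq0$, whose residual is
$$\partial\omega_t=\langle e_{t+1}|\mathcal B\tau|e_{t+1}\rangle .\tag{9}$$

For a trajectory $\sigma$, a time $s\ge0$ and a width $w>0$, put
$$\tau(s,w)=\sum_{t\ge0}W_w(t-s)\,|e_t\rangle\langle e_t|\otimes\sigma_t .$$
Summation by parts and (1) give $\|\mathcal B\tau(s,w)\|_1\le2W_w(0)$. Hence
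$$\tau(s,w)\in\mathcal S_w,\qquad\langle e_s|\tau(s,w)|e_s\rangle=Z(w)\,(\hat\varphi_w(S)\sigma)_s .\tag{10}$$

The next result says that $\mathcal S_h$ changes appreciably only near a bounded number of scales.

**Proposition 6.** *There is an integer $d\le\exp((n|\mathcal I|)^{O(1)})$, depending only on $n$ and $|\mathcal I|$, with the following property. Let $\eta\in(0,1)$ and $w_*>0$, and put $C=(2d(40/\eta)^d)^{2d^2}$. Then there are $J\le d^2+1$ and numbers*
$$w_*\le w_1\le b_1<w_2\le b_2<\dots<w_J<b_J=\infty,$$
*with $w_1\le Cw_*$ and $w_{i+1}\le Cb_i$, such that every element of $\mathcal S_{w_i}$ is within Hilbert–Schmidt distance $\eta$ of $\mathcal S_{b_i}$.*

*Proof.* For finite $h$ and Hermitian $x$, let $F(h,x)=\mathrm{dist}(x,\mathcal S_h)$. This function is $1$-Lipschitz in $x$. It is continuous in $h$, because $(h/h')\mathcal S_h\subset\mathcal S_{h'}\subset\mathcal S_h$ for $h\le h'$.

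Write positive semi-definite operators as $aa^\dagger$. The graph of $F$ is then defined by a formula with two quantifier blocks, $(n|\mathcal I|)^{O(1)}$ variables, and boundedly many polynomials of bounded degree. Quantifier elimination [18, Chapter 14] describes it by sign conditions on polynomials whose number and degrees are at most $\exp((n|\mathcal I|)^{O(1)})$, whatever the coefficients of $\mathcal B$.

The graph has empty interior. So the product of those polynomials that are not identically zero vanishes on it. We obtain a nonzero polynomial
$$\sum_{j=0}^dh^jp_j(x,y),$$
of total degree at most $d$, that vanishes whenever $y=F(h,x)$.

Let $\|p_j\|$ be the maximum of $|p_j|$ on the ball of radius $3$ about the origin. Call $h$ *critical* if two nonzero terms $h^j\|p_j\|$ coincide. There are at most $d^2$ critical numbers. Put $C_0=2d(40/\eta)^d$, and remove from $[w_*,\infty)$ the intervals $(h/C_0,C_0h)$ around them. Let $[w_i,b_i]$ be the remaining components. They satisfy the stated inequalities. On each component, one fixed term $h^j\|p_j\|$ is at least $C_0$ times each of the others.

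Suppose that $x_0\in\mathcal S_{w_i}$ and $F(b,x_0)>\eta$ for some finite $b\in[w_i,b_i]$. For $(x,y)$ within distance $\eta/4$ of $(x_0,\eta/2)$, we have
$$F(w_i,x)\le y\le F(b,x).$$
Thus $y=F(h,x)$ for some $h\in[w_i,b]$. It follows that the dominant polynomial satisfies $|p_j|\le d\|p_j\|/C_0$ on this small ball.

A univariate polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|t|)^d$ for $|t|\ge1$. Applied on lines through the center of the small ball, this gives
$$\|p_j\|\le(40/\eta)^d\,d\|p_j\|/C_0=\|p_j\|/2,$$
a contradiction. The case $b_i=\infty$ follows by compactness. ∎

It is essential that the bound on $J$ depends neither on $\eta$ nor on the $\lambda_i$.

## 5 Stationary Policies with Bounded Memory

### 5.1 Proof of Theorem 1

Take a trajectory $\sigma$ whose lower average cost $\alpha$ is at most $v+\varepsilon/2$.

*Step 1: parameters.* Choose $k\le(2n/\varepsilon)^{O(1)}$ satisfying (8) and
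$$\sqrt n\,r\,(1+5\log|\mathcal I|)/k\le\varepsilon^2/200 .\tag{11}$$
This fixes the number $d$ of Proposition 6. Let $\eta\in(0,1)$ be a number, depending only on the dimensions and on $\varepsilon$, to be fixed in Step 5. The constants in the terms $O(\eta)$ below are bounded by polynomials in $n$ and $|\mathcal I|$.

Take $\lambda_1,\dots,\lambda_r$ from Proposition 4. Put $N=\lceil2\pi/\eta\rceil^r$, and apply Proposition 6 with $w_*=(N+1)/\eta$. Set $w_0=0$ and $w_{J+1}=w_J$, and write $\sigma^{(i)}=\hat\varphi_{w_i}(S)\sigma$.

*Step 2: checkpoints.* Let $s_0=0$. For $0\le i<J$ put
$$T_i=\lceil2|\mathcal I|w_{i+1}/\eta^5\rceil,\qquad s_{i+1}=s_i+2T_i+1 .$$
Convolution with a fixed probability distribution preserves the lower Cesàro limit of a bounded sequence. Hence we can choose $s_{J+1}>s_J$ with
$$\sum_{t\ge0}W_{w_J}(t-s_{J+1})\langle c,\sigma_t\rangle\le\alpha+\eta .\tag{12}$$
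The checkpoints are $\rho^{(i)}=P\sigma^{(i)}_{s_i}$. Note that $\rho^{(0)}=\rho_0$.

For each $0\le i\le J$ there is a positive semi-definite sequence $\omega^{(i)}$ on $[s_i,s_{i+1}]$ that starts at $\sigma^{(i)}_{s_i}$, ends at $\sigma^{(i+1)}_{s_{i+1}}$, has traces at most $C_n$, and has total residual at most $\Delta_i+O(\eta)$. Here
$$\Delta_i=\sqrt n\max_{z\in\{\lambda_1,\dots,\lambda_r\}}|\hat\varphi_{w_i}(z)-\hat\varphi_{w_{i+1}}(z)| .$$
For $i<J$, use Proposition 4 with $s=s_i+T_i$ and $T=T_i$, and use (3) before time $s$. For $i=J$, take $\sigma^{(J)}$ itself and use (3). By Proposition 5 and (11),
$$\sum_i\Delta_i\le\varepsilon^2/200 .\tag{13}$$

*Step 3: a generator at the last checkpoint.* By (10) and Proposition 6, some $\tau\in\mathcal S_\infty$ is within $\eta$ of $\tau(s_{J+1},w_J)$. Define
$$\mathcal A(\kappa)=\mathrm{Tr}_{\mathbb C^{\mathcal I}}\big[(\kappa^{\mathsf T}\otimes\mathrm{Id})\tau\big]/Z(w_J),\qquad\Theta\kappa=\bar U\kappa U^{\mathsf T},\qquad\mathcal E_\pm=0,$$
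and start from the transpose of $|e_{s_{J+1}}\rangle\langle e_{s_{J+1}}|$. The map $\mathcal A$ is completely positive because $\tau\succcurlyeq0$, and (2) follows from $\mathcal B\tau=0$. By (10), this generator has defect $O(\eta)$ at $\rho^{(J+1)}$.

Let $\Omega$ be the Cesàro mean of $|e_t\rangle\langle e_t|$. The cost of the generator is $\mathrm{Tr}[(\Omega\otimes c)\tau]/Z(w_J)$. For all $t$ we have $\langle e_t|\Omega|e_t\rangle=Z(\infty)\le Z(w_J)$. So by (12), the cost is at most $\alpha+O(\eta)$.

*Step 4: from checkpoint $i+1$ to checkpoint $i$.* Let $1\le i\le J$. Choose $\tau\in\mathcal S_{b_i}$ within $\eta$ of $\tau(s_i,w_i)$. Put $\ell=\lfloor\eta b_i\rfloor$ if $i<J$, and $\ell=\max(N+1,s_{J+1}-s_J)$ if $i=J$. In both cases
$$\ell\ge N+1,\qquad s_{i+1}-s_i\le R\ell,\qquad\text{where }R=14|\mathcal I|C/\eta^6 .$$
Give $\omega^{(i)}$ a quasi-periodic past by setting
$$\omega_t=\begin{cases}0,&t<s_i-\ell,\\ \langle e_t|\tau|e_t\rangle/Z(w_i),&s_i-\ell\le t\le s_i,\\ \omega^{(i)}_t,&s_i<t\le s_{i+1}.\end{cases}$$
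By (9), the middle part has total residual $O(\eta)$. By (10), $\omega_{s_i}$ is within $O(\eta)$ of $\omega^{(i)}_{s_i}$. Thus the total residual of $\omega$ from time $s_i-\ell$ onwards is at most $\Delta_i+O(\eta)$.

Index time backwards by $j=s_{i+1}-1-t$. The middle part then corresponds to $[j_1,j_1+\ell]$, where $j_1=s_{i+1}-1-s_i$. Let $\ell'=\lfloor\ell/(N+1)\rfloor$. Divide $\mathbb T^r$ into $N$ products of arcs of length at most $\eta$. The pigeonhole principle gives $a\in\{1,\dots,N\}$ with $[\![a\ell']\!]\le\eta$. Let $f$ be the distribution of Lemma 1 for
$$j_0=j_1+a\ell',\qquad\zeta=\frac{\eta}{2(N+1)(R+1)} .$$
Since $\zeta j_0\le\ell'$, we have $G_\zeta\subset[j_1,j_1+\ell]$.

For $j\in G_\zeta$, the corresponding time $t$ satisfies $[\![t-s_i]\!]\le2\eta$. Hence $\|e_t-e_{s_i}\|=O(\eta)$, and so $\|P\omega_t-\rho^{(i)}\|_1=O(\eta)$. The remaining indices have mass at most $\zeta\le\eta$. Therefore
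$$\Big\|\sum_jf(j)P\omega_{s_{i+1}-1-j}-\rho^{(i)}\Big\|_1=O(\eta).$$

Now apply Proposition 2. The jump of $\omega$ from $0$ at the left end carries the weight $f([j_1+\ell+1,\infty))\le\zeta$. We thus pass from a generator at $\rho^{(i+1)}$ to one at $\rho^{(i)}$. The cost does not increase, the defect increases by at most $\Delta_i+O(\eta)$, and the order increases by $(2r/\zeta)^{O(r)}$.

For $i=0$, extend $\omega^{(0)}$ by zero to negative times and apply Proposition 2 with the point mass at $s_1-1$. The defect increases by at most $\Delta_0+O(\eta)$. The order increases by $s_1\le7|\mathcal I|Cw_*/\eta^5$.

*Step 5: the average cost.* We have constructed a generator of cost at most $\alpha+O(\eta)$. By (13), its defect at $\rho_0$ is at most $\varepsilon^2/200+O(d^2\eta)$. Fix $\eta$, with $1/\eta$ polynomial in $n$, $|\mathcal I|$, $d$ and $1/\varepsilon$, so that the cost is at most $\alpha+\varepsilon/4$ and the defect is at most $\varepsilon^2/100$. Proposition 1 then gives a stationary policy of upper average cost at most $\alpha+\varepsilon/2\le v+\varepsilon$.

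Its memory is at most
$$n\Big(|\mathcal I|+7|\mathcal I|Cw_*/\eta^5+(d^2+1)(2r/\zeta)^{O(r)}\Big).$$
Each quantity here has a computable bound in terms of $n$ and $\varepsilon$. Since $|\mathcal I|\le(2n/\varepsilon)^{O(n^2)}$ and $d\le\exp((n|\mathcal I|)^{O(1)})$, the memory is at most $\exp\exp((2n/\varepsilon)^{O(n^2)})$. This proves (a).

*Step 6: the discounted cost.* Add two absorbing states $|0\rangle,|1\rangle$ to $\mathcal H_{\mathsf X}$. On the old space $\mathcal H$, define the new Stinespring isometry by
$$\phi\mapsto\sqrt\beta\,V\phi\ \oplus\ \sqrt{1-\beta}\,\big(|0\rangle\otimes\sqrt{\mathrm{Id}-c}\,\phi+|1\rangle\otimes\sqrt c\,\phi\big),$$
where the two summands use orthogonal output spaces. In the absorbing states, send the action to a third orthogonal output space. Let the new cost be $|1\rangle\langle1|\otimes\mathrm{Id}$.

A policy for the new model restricts to a policy for the old one, with the same memory and preserving stationarity. Every old policy arises in this way. The unabsorbed block at time $t$ is $\beta^t\sigma_t$. Hence the new average cost is $(1-\beta)\sum_t\beta^t\langle c,\sigma_t\rangle$. The new dimension is at most $3n$, so (b) follows from (a) after enlarging $M$. ∎

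**Remark 1.** Suppose that the controller may also act on $\mathsf X$ through Kraus operators $\sum_x|x\rangle\langle x|\otimes K_x$, as the classical-state-preserving policies of [1] do. Theorem 1 holds for this enlarged class as well. Let $\mathcal N_{qc}$ be dephasing in the basis $\{|x\rangle\}$, and replace $P,\mathcal N,\rho_0$ in (1) and (2) by $\mathcal N_{qc}P,\mathcal N_{qc}\mathcal N,\mathcal N_{qc}\rho_0$. The construction of the generator uses only that the two maps are channels. In Proposition 1, apply the uniqueness of dilations to each diagonal entry separately. This gives contractions of the permitted form $\sum_x|x\rangle\langle x|\otimes U_x$.

### 5.2 Computation of Optimal Cost and Policy

The normalized discounted occupation operator of a stationary policy on $\mathsf{XAM}$ is the unique solution $\Xi$ of the linear equation below. Thus the best stationary policy with memory $M$ solves
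$$\begin{aligned}(\mathbf{BIL}_M)\qquad&\min\ \langle c\otimes\mathrm{Id},\Xi\rangle\\ &\text{s.t.}\ \ \Xi=(1-\beta)\,\Gamma_0(|\psi_{\rm in}\rangle\langle\psi_{\rm in}|)+\beta\,\Gamma(V\Xi V^\dagger),\quad\Gamma_0,\Gamma\text{ channels}.\end{aligned}$$
In terms of Choi matrices, this is a bi-linear program of the type considered in [1].

**Theorem 2.** *Under the hypotheses of Theorem 1, the value of $(\mathbf{BIL}_M)$ with $M=M(n,\varepsilon)$ lies in $[v_\beta,v_\beta+\varepsilon]$ for every $\beta$. Moreover, $v_\beta$ and $v$ can be approximated within $\varepsilon$ by a number of arithmetic operations and comparisons on the data that depends only on $n$ and $\varepsilon$. For rational data of bit length $L$, the running time is at most $g(n,\varepsilon)L^2$, where $g$ is computable.*

*Proof.* The first assertion is Theorem 1(b).

For the second, take $M=M(n,\varepsilon/2)$. We may assume that $\dim\mathcal H_{\mathsf Y}\le n^2$ and $\dim\mathcal H_{\mathsf R}\le n$, and we quantify over $V$ and $\psi_{\rm in}$. The statement that some stationary policy with memory $M$ has discounted cost at most $a$ is then a first-order formula over the reals in $(\mathcal N,c,\rho_0,\beta,a)$. The formula depends only on the dimensions and on $M$. The same is true for the average cost, since for a fixed finite-dimensional channel the Cesàro limit exists and equals the limit as $\beta\uparrow1$.

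Eliminate the quantifiers once, and evaluate the resulting formula on a rational grid of values of $a$ with mesh at most $\varepsilon/2$. This requires only the signs of a fixed list of integer polynomials in the data. ∎

## 6 Lower Bounds on Memory

We use the following discrete form of an inequality for shift-invariant spaces (compare [21]). It is proved in the Appendix.

**Lemma 3.** *Let $g\ge0$ be a summable sequence whose left shifts span a space of dimension at most $q$. Then, for every $G\subset\{0,1,\dots\}$,*
$$\sum_{t\in G}g(t)\le q\,\sup_{T\ge1}\frac{|G\cap[0,T)|}{T}\,\sum_tg(t).$$

**Theorem 3.** *Consider the average cost.*

*(a) For each $k\ge400$ there is a q-MDP with $n=4k+4$ in which every $1/100$-optimal stationary coherent feedback policy has memory at least $\frac15(5/3)^{k/2}$.*

*(b) For each $m$ there is a q-MDP with $n=8$, together with a basis of $\mathcal H_{\mathsf Y}$, with the following property. If $\mathsf Y$ is measured in this basis before it reaches the controller, then the optimal cost is $0$, but every stationary policy with quantum memory at most $m$ has cost at least $9/11$.*

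*Proof.* Both models have a pure initial state, the two actions *go* and *stop*, and two absorbing states $|\mathrm g\rangle,|\mathrm b\rangle$. The cost is $0$ at $|\mathrm g\rangle$ and $1$ on its orthogonal complement. We list the Kraus operators of each action. The output $\mathsf Y$ carries the action and the Kraus index.

(a) The unabsorbed space is $\mathbb C^k\otimes\mathbb C^2$, and the initial vector is $k^{-1/2}\sum_i|i,0\rangle$. The action *go* applies the unitary that rotates the $i$-th copy of $\mathbb C^2$ by the angle $\pi/3^i$. The action *stop* has Kraus operators $|\mathrm b\rangle\langle i,0|$ and $|\mathrm g\rangle\langle i,1|$. Stopping at time $t$ costs
$$\gamma(t)=\frac1k\sum_{i=1}^k\cos^2(\pi t/3^i).$$
The choice $t=(3^k-1)/2$ shows that $v\le1/k$.

The unabsorbed part of the plant remains pure, and hence uncorrelated with the controller. A stationary policy with memory $m$ therefore stops at time $t$ with probability $g(t)=\mathrm{Tr}(E\Phi^t\kappa)$, where $\Phi$ is a fixed linear map on $2m\times2m$ matrices. So Lemma 3 applies with $q=4m^2$.

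Let $G=\{t:\gamma(t)\le1/40\}$. If the $i$-th lowest ternary digit of $t$ is not $1$, then $\cos^2(\pi t/3^i)\ge1/4$. So for $t\in G$, at most $k/10$ of the lowest $k$ digits differ from $1$. It follows that $G$ contains at most $(20e)^{k/10}\le(3/2)^k$ residues modulo $3^k$, and that $\min G\ge3^{0.9k-1}$. The supremum in Lemma 3 is therefore at most $3(3/5)^k$.

A $1/100$-optimal policy has cost at most $1/80$, so it stops in $G$ with probability at least $1/2$. Hence $12m^2(3/5)^k\ge1/2$, which proves (a).

(b) We adapt the restart technique of Yakaryılmaz [19]. The unabsorbed space is $\mathbb C^2$, with initial vector $|0\rangle$. Let $L=8m^2$. The action *go* has the Kraus operator $\frac12\begin{pmatrix}1&0\\1&1\end{pmatrix}$. The action *stop* has the Kraus operators
$$\vartheta\,|\mathrm g\rangle\langle0|\qquad\text{and}\qquad3\vartheta\,|\mathrm b\rangle\big(\langle1|-L\langle0|\big),$$
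with $\vartheta>0$ small. Complete each action to a channel with operators of the form $|0\rangle\langle\chi|$, called restarts. Measure $\mathsf Y$ in the basis of actions and Kraus indices.

After $t$ steps of *go* without a restart, the unnormalized vector is $2^{-t}(|0\rangle+t|1\rangle)$. The policy that stops whenever $t=L$ never reaches $|\mathrm b\rangle$ and reaches $|\mathrm g\rangle$ almost surely. Its cost is $0$.

Now fix a stationary policy with memory at most $m$, and condition on the record up to the start or up to a restart. Let $g(t)$ be the probability of reaching $|\mathrm g\rangle$ by stopping after $t$ further steps without a restart. Lemma 3 again applies with $q=4m^2$, and gives $g(L)\le\frac12\sum_tg(t)$.

The corresponding probability of reaching $|\mathrm b\rangle$ is $9(t-L)^2g(t)$. So in each attempt, $|\mathrm b\rangle$ is at least $9/2$ times as likely as $|\mathrm g\rangle$. Summing over attempts, $|\mathrm g\rangle$ is reached with probability at most $2/11$. ∎

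## 7 Conclusion

Under full coherent feedback, every finite-dimensional q-MDP has nearly optimal stationary policies, for both the discounted and the average cost. For normalized costs, their memory is bounded by the dimension and the accuracy alone, and so is the number of arithmetic operations needed to approximate the values. These results do not cover the policy classes of [1] that lack access to the output. Theorem 3(b) shows that even a complete measurement of the output cannot replace coherent access.

### 7.1 Some Future Research Directions

At fixed accuracy, our upper bound is triply exponential in a polynomial of $n$, and our lower bound is exponential. The main loss comes from Proposition 6, whose proof ignores the special form of $\mathcal B$. It would be interesting to know whether a singly exponential bound holds.

A second problem is to determine which patterns of partial access to $\mathsf Y$ admit a memory bound that is independent of the channel.

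## 8 Appendix

### 8.1 Proof of Lemma 1

For $j\ge0$ put
$$b(j)=\frac j{j_0}\,e^{1-j/j_0}\prod_{i=1}^r\frac{1+\lambda_i^{j-j_0}}2 .$$
Then $|b|\le1$ and $\sum_j|b(j)|^2\le4j_0$. We use the identity $|(1+z)/2|^2=1-|1-z|^2/4$ on $\mathbb T$. We also use that $\log(1+y)-y$ is unimodal, is at most $-y^2/4$ for $-1<y\le1$, and is at least $-y^2$ for $|y|\le1/2$. With $\zeta'=\zeta/(4\sqrt{r+1})$, these facts give
$$|b|\le e^{-\zeta^2/8}\ \text{ outside }G_\zeta,\qquad|b|\ge e^{-\zeta^2/16}\ \text{ on }G_{\zeta'} .$$

Divide $\mathbb T^r$ into $\lceil2\pi/\zeta'\rceil^r$ products of arcs of length at most $\zeta'$. Sort the integers $0\le u\le\zeta'j_0$ by the cell containing $(\lambda_i^u)_i$. Subtracting the least element from the largest class shows that
$$|G_{\zeta'}|\ge\zeta'j_0\lceil2\pi/\zeta'\rceil^{-r}.$$
The distribution proportional to $|b|^{2q}$ therefore gives the complement of $G_\zeta$ mass at most
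$$\frac{4\lceil2\pi/\zeta'\rceil^r}{\zeta'}\,e^{-(q-2)\zeta^2/8}.$$
This is at most $\zeta$ for some integer $q\le(2r/\zeta)^{O(1)}$.

Finally, $b(j)^q$ is a linear combination of at most $(q+1)^r$ sequences of the form $j^qz^j$. It satisfies a linear recurrence of order at most $(q+1)^{r+1}$, and a companion matrix gives the required representation. ∎

### 8.2 Proof of Lemma 2

The Hankel matrix $(g_{i+j+1})_{i,j\ge0}$ is a block of the operator of multiplication by $g$ on $L^2(\mathbb T)$. Its norm is therefore at most $\max_{\mathbb T}|g|$. Its rank is at most $q$ by Kronecker's theorem. Hence its trace norm is at most $q\max_{\mathbb T}|g|$.

The trace norm bounds the absolute sum of the diagonal, and also that of the first superdiagonal. Together these two diagonals list all $g_u$ with $u\ge1$. Apply the same argument to $g(1/z)$, and add $|g_0|\le\max_{\mathbb T}|g|$. ∎

### 8.3 Proof of Lemma 3

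Let $\mathcal V\subset\ell^1$ be the span of the left shifts of $g$, and put
$$a(t)=\max\{|h(t)|:\ h\in\mathcal V,\ \|h\|_1\le1\}.$$
The left shift is a contraction of $\mathcal V$, so $a$ is nonincreasing. An Auerbach basis $h_1,\dots,h_{\dim\mathcal V}$ gives $a(t)\le\sum_i|h_i(t)|$, and hence $\sum_ta(t)\le q$.

A nonincreasing summable sequence is a nonnegative combination of indicators of intervals $[0,T)$. Thus
$$\sum_{t\in G}a(t)\le q\sup_T\frac{|G\cap[0,T)|}{T}.$$
The claim follows from $g(t)\le a(t)\|g\|_1$. ∎
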